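\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\mat}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\X}{\mat{\mathcal{X}}}
\newcommand{\va}{\mat{a}}
\newcommand{\vb}{\mat{b}}
\newcommand{\ve}{\mat{e}}
\newcommand{\vx}{\mat{x}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{athm}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{thm}{Theorem}
\renewcommand{\thedefinition}{\Alph{section}.\arabic{definition}}
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theathm}{\Alph{section}.\arabic{athm}}

\begin{document}
\begin{frontmatter}
\title{The Optimal Dimension of Binarized Canonical Polyadic Decomposition for Knowledge Graphs}
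\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Binarized canonical polyadic decomposition (B-CP) embeds a knowledge graph with one bit per parameter. Kishimoto, Hayashi, Akai, and Shimbo proved that dimension $8N_eN_r$ suffices to reconstruct any graph with $N_e$ entities and $N_r$ relations exactly. We show that the optimal dimension is $(1+o(1))N_eN_r$ whenever $1\ll N_r\ll N_e$. The construction keeps the original parameter values $\pm1/2$. The matching lower bound holds for almost all graphs and for every choice of scale, and it is twice the bound obtained by counting parameters. Moreover, we prove the same lower bound for CP models whose parameters come from any fixed finite set of rational numbers. Thus one bit per parameter achieves, asymptotically, the same dimension as any fixed precision, although unrestricted real parameters need only half of it.
\end{abstract}
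\end{frontmatter}

\section{Introduction}

A knowledge graph stores facts as triples made of a subject entity, an object entity, and a relation. Knowledge graph embedding (KGE) predicts missing facts by attaching $D$-dimensional vectors to the $N_e$ entities and $N_r$ relations and computing a score for each triple. Canonical polyadic (CP) decomposition is among the simplest models of this kind. To save memory, Kishimoto et al.~\cite{bcp} introduced its binarized form, B-CP, in which every parameter is $+\Delta$ or $-\Delta$.

Their main theorem says that B-CP is \emph{fully expressive}: with $\Delta=1/2$ and $D=8N_eN_r$, the scores can be made equal to the truth values of any knowledge graph. The standard construction for real-valued CP has dimension $N_eN_r$, but it relies on zero entries, which B-CP can only simulate by cancellation. In the other direction, a B-CP model has $(2N_e+N_r)D$ bits and a graph has $N_e^2N_r$, so counting requires only $D\ge(\frac12-o(1))N_eN_r$ when $N_r\ll N_e$. The two bounds are a factor of 16 apart.

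In this paper, we close the gap by improving both bounds. We first give a construction in which almost no dimensions are spent on cancellation. We then show that exact reconstruction wastes half of the bits in the entity vectors, which doubles the counting bound. Finally, we show that quantization with more bits does not lower the dimension. Table~\ref{tab:summary} collects the results for graphs with far fewer relations than entities, the usual shape of a knowledge graph.

We also obtain the optimal dimension when $N_r$ is much larger than $N_e$ but subexponential in it. When $N_r$ and $N_e$ are comparable, our bounds differ by a factor of at most $2+o(1)$, and we do not determine the constant.

\begin{table}[t]
\centering\small
\caption{Dimension for exact reconstruction of all knowledge graphs when $1\ll N_r\ll N_e$, up to factors $1+o(1)$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
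Model & Sufficient & Necessary\\\midrule
B-CP (previous) & $8N_eN_r$ \cite{bcp} & $N_eN_r/2$ (counting)\\
\textbf{B-CP} & $N_eN_r$ (Theorem~\ref{thm:upper}) & $N_eN_r$ (Theorem~\ref{thm:lower})\\
\textbf{Fixed-precision CP} & $N_eN_r$ (values $0,1$) & $N_eN_r$ (Theorem~\ref{thm:fixed})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Full Expressiveness of KGEs}
Kazemi and Poole~\cite{simple} proved that their CP-based model SimplE is fully expressive with real vectors of dimension $N_eN_r$. For B-CP, the bound $8N_eN_r$ of~\cite{bcp} is also the one listed in later work on bit-flip training~\cite{flip}. We know of no smaller published bound for exact reconstruction.

\subsection{Tensor Rank and Quantization}
Every real $N_e\times N_e\times N_r$ tensor has CP rank at most $N_e(N_r+1)/2$. This was shown by Sumi, Miyazaki, and Sakata~\cite[Theorems 3.4 and 3.7]{sumi}, who extended work of Atkinson, Stephens, and Lloyd over the complex numbers. For a fixed ratio $N_r/N_e$, Buczy\'nski and Micha\l ek~\cite{bm} showed that the maximal real rank is asymptotic to the parameter count $N_e^2N_r/(2N_e+N_r)$. Theorem~\ref{thm:lower} shows that B-CP cannot attain this count. Neal Riasanovsky and El Kazdadi~\cite{onebit} use sign vectors to approximate tensors, whereas we ask for exact equality.

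\subsection{Sources of the Proof Techniques}
The closest precursor of our lower bound is a theorem of Rao and Yehudayoff~\cite{ry}: the inner product of independent uniform elements of $S,T\subseteq\{\pm1\}^D$ is anti-concentrated once $|S||T|\ge2^{(1+\delta)D}$. Lemma~\ref{lem:anti} is a version for many bilinear forms at once. Like their theorem, it follows the Fourier method of Hal\'asz. We combine it with the container method of Kleitman and Winston~\cite{kw}.

For general quantization we use \emph{approximate duality}. Ben-Sasson and Zewi~\cite{bz} derived this principle, for one bilinear form, from the polynomial Freiman--Ruzsa conjecture, which is now a theorem~\cite{ggmt}. Our passage to many forms adapts the B\'ezout and tangent space arguments of Cohen and Moshkovitz~\cite{cm}. Other standard devices are credited where they are used.

\section{Notation and Preliminaries}

We write vectors, matrices, and third-order tensors as $\va$, $\mat A$, and $\X$. The symbols $\circ$ and $\otimes$ stand for the entrywise and outer products, $\ve_i$ is a standard basis vector, and $[n]=\{1,\dots,n\}$. A \emph{sign vector} has entries in $\{\pm1\}$, and a \emph{ternary vector} has entries in $\{0,\pm1\}$. Entropies and $\log$ are in base 2. We abbreviate
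\[
n=N_e,\qquad r=N_r,\qquad m=\min(N_e,N_r),\qquad M=N_e^2N_r .
\]

A knowledge graph is identified with the boolean tensor $\X\in\{0,1\}^{n\times n\times r}$ of its truth values. A CP decomposition of dimension $D$ is an identity
\begin{equation}
\X=\sum_{d\in[D]}\va_d\otimes\vb_d\otimes\mat c_d. \label{eq:cp}
\end{equation}
The vectors on the right are the columns of the factor matrices $\mat A,\mat B,\mat C$. In terms of the rows $\va_{i:}$ and $\vb_{j:}$, regarded as column vectors, Eq.~\eqref{eq:cp} reads
\begin{equation}
\vx_{ij:}=\mat C(\va_{i:}\circ\vb_{j:})\qquad\text{for all }i,j\in[n]. \label{eq:fiber}
\end{equation}
It is a \emph{B-CP decomposition} if all entries of the factor matrices lie in $\{+\Delta,-\Delta\}$ for some $\Delta>0$, which may depend on $\X$. Let $D^*(\X)$ be the least dimension of a B-CP decomposition of $\X$. Let $D^*(N_e,N_r)$ be its maximum over all boolean tensors.

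\section{Full Expressiveness with Optimal Dimension}

\subsection{A Smaller B-CP Model}

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ such that every boolean $N_e\times N_e\times N_r$ tensor has a B-CP decomposition with $\Delta=1/2$ and
\[
D\le\min\Bigl\{4N_em+4,\ \ N_em+cN_e\sqrt{m\ln(2N_r)}\Bigr\}.
\]
\end{thm}
\begin{proof}See \ref{sec:upper}.\end{proof}

With $\Delta=1/2$ the dimension is necessarily even. Hence, by appending pairs of opposite terms, we can use one dimension for all graphs of a given size.

\subsection{Optimality}

Plain counting bounds the number of representable tensors by about $2^{(2N_e+N_r)D}$. The next theorem replaces $2N_e$ by $N_e$.

\begin{thm}\label{thm:lower}
Let $\varepsilon>0$ and let $N_e$ be sufficiently large in terms of $\varepsilon$. For all $N_r$ and $D$, at most $2^{(N_e+N_r)D+\varepsilon M}$ tensors $\X\in\{-1,0,1,2\}^{N_e\times N_e\times N_r}$ satisfy $D^*(\X)\le D$.
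\end{thm}
\begin{proof}See \ref{sec:lower}.\end{proof}

\begin{corollary}\label{cor:main}
As $N_e\to\infty$, all but a vanishing fraction of boolean tensors satisfy $D^*(\X)\ge(1-o(1))N_e^2N_r/(N_e+N_r)$. Furthermore:
\begin{enumerate}[label=(\alph*)]
\item if $N_r\to\infty$ and $N_r=o(N_e)$, then $D^*(N_e,N_r)=(1+o(1))N_eN_r$;
\item if $N_e=o(N_r)$ and $\log N_r=o(N_e)$, then $D^*(N_e,N_r)=(1+o(1))N_e^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $D=\lfloor(1-2\varepsilon)M/(N_e+N_r)\rfloor$, and compare with Theorem~\ref{thm:upper}.
\end{proof}

The condition $N_r\to\infty$ in (a) cannot be dropped, because $D^*(N_e,2)\ge(3-o(1))N_e$. Indeed, when $N_r=2$, each $\mat c_d$ is proportional to $(1,1)$ or $(1,-1)$. Let $\mat X_1,\mat X_2$ be the frontal slices. After rescaling, the two groups of terms give B-CP decompositions of $\mat X_1+\mat X_2$ and $\mat X_1-\mat X_2$. For a random graph, each of these matrices has independent entries of entropy $3/2$. By the law of large numbers, it lies in any given set of size $2^{(3/2-\varepsilon)N_e^2}$ with probability $o(1)$. Theorem~\ref{thm:lower} with $N_r=1$ now shows that each group has at least $(3/2-o(1))N_e$ terms.

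\subsection{Quantization with More Than One Bit}

With $b$ bits per parameter, the counting bound drops by a factor of $b$. The required dimension does not.

\begin{thm}\label{thm:fixed}
Let $Q\subset\mathbb Q$ be finite and let $0<\varepsilon<1$. There is $\tau>0$ such that the following holds for all sufficiently large $N_e$, provided that $N_r\le\tau N_e$ or $N_e\le\tau N_r$. At most a $2^{-\tau M}$ fraction of boolean tensors have a CP decomposition with all parameters in $Q$ and $D\le(1-\varepsilon)N_em$.
\end{thm}
\begin{proof}See \ref{sec:fixed}.\end{proof}

\section{Conclusion}

We have determined the asymptotic dimension at which B-CP reconstructs all knowledge graphs with $1\ll N_r\ll N_e$. It is one eighth of the earlier bound, and no fixed finite set of rational parameter values does better. The lower bounds are asymptotic and concern worst-case or uniformly random graphs, so they do not preclude small embeddings of sparse or structured data. Our results leave open the exact leading constant for bounded $N_r$, for $N_r=\Theta(N_e)$, and for exponentially large $N_r$.

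\appendix

\section{Proof of Theorem~\protect\ref{thm:upper}}\label{sec:upper}

We use one term for each fiber of $\X$, and address it with sign vectors that differ from fixed vectors in one position. These terms interfere with each other. Most of the proof consists of removing the interference cheaply.

\begin{definition}
The \emph{cost} of an integer tensor is the least number of outer products of three sign vectors that sum to it, or $\infty$ if there is no such sum.
\end{definition}

Cost is subadditive. Since $\Delta=1/2$, we have to bound the cost of $8\X$.

\begin{lemma}\label{lem:cost}
Let $\mat f,\mat g,\mat h$ be ternary vectors, $\mat s,\mat t$ sign vectors, and $\mat z$ a vector of even integers. Then $8\mat f\otimes\mat g\otimes\mat h$, $4\mat f\otimes\mat g\otimes\mat t$, and $\mat s\otimes\mat z\otimes\mat t$ cost at most $8$, $4$, and $\|\mat z\|_\infty$, respectively, in any order of the factors.
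\end{lemma}
\begin{proof}
Twice a ternary vector is a sum of two sign vectors, and $\mat z$ is a sum of $\|\mat z\|_\infty$ sign vectors. Expand the products.
\end{proof}

The interference is small on average but may have large entries. The next lemma handles such vectors.

\begin{lemma}\label{lem:frame}
Let $w\le N$ be a power of two and let $L_1,L_\infty>0$. There is a list of $O(Nw+NL_\infty/w+L_1)$ ternary vectors such that every $\mat z\in\mathbb Z^N$ with $\|\mat z\|_1\le L_1$ and $\|\mat z\|_\infty\le L_\infty$ is a combination of them with coefficients in $\{0,\pm1\}$.
\end{lemma}
\begin{proof}
By adding zero coordinates, which multiplies $N$ by at most 17, we may assume that $16w$ divides $N$. Let $\ell$ be the least even integer with $\ell\ge\max\{2w+10,\,2L_\infty/w,\,32L_1/N\}$. We claim that there are $\ell$ partitions of $[N]$ into blocks of size $w$ such that every set of $\sigma\le N/(16w)$ points meets at least $\ell\sigma/2$ blocks in total.

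Choose the partitions independently and uniformly. Fix a set of $\sigma$ points and place them in each partition one at a time. Given the past, a point lands in an already occupied block with probability at most $\gamma=\sigma w/N\le1/16$. The set therefore fails with probability at most $2^{\ell\sigma}\gamma^{\ell\sigma/2}$. There are at most $(ew/\gamma)^\sigma$ sets of size $\sigma$, so one of them fails with probability at most
\[
\bigl(4ew(4\gamma)^{\ell/2-1}\bigr)^\sigma\le(4ew\,4^{-w-4})^\sigma\le4^{-\sigma}.
\]
The sum over $\sigma\ge1$ is less than 1, which proves the claim.

Our list contains $w$ copies of each $\ve_i$. For each block, it also contains the rows of a $w\times w$ Hadamard matrix, supported on that block. Its length is $Nw+\ell N$. By orthogonality, the rows belonging to a block can be signed so that they sum to $\pm w\ve_i$, for any one chosen point $i$ of the block.

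Given $\mat z$, put $\lfloor|z_i|/w\rfloor$ tokens at each point $i$. Each point has at most $\ell/2$ tokens, and there are at most $\ell N/(32w)$ tokens altogether. By the claim, every set of points meets at least as many blocks as it has tokens; for a set larger than $N/(16w)$, apply the claim to a subset of that size. Hall's theorem assigns to each token its own block containing its point. That block contributes $\operatorname{sign}(z_i)w\ve_i$. The remainders are smaller than $w$ in absolute value and are supplied by the copies of $\ve_i$.
\end{proof}

\begin{athm}[Theorem~\ref{thm:upper}]
For boolean $\X$, the cost of $8\X$ is at most $4nm+4$ and at most $nm+O(n\sqrt{m\ln(2r)})$.
\end{athm}
\begin{proof}
Permute the modes so that the indices $i,j,k$ range over $[n]$, $[\max(n,r)]$, and $[m]$. Put $y_{ijk}=2x_{ijk}-1$. The first bound follows from Lemma~\ref{lem:cost} and
\[
8\X=4\,\mat1\otimes\mat1\otimes\mat1+\sum_{i,k}4\,\ve_i\otimes\mat y_{i:k}\otimes\ve_k .
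\]

For the second bound, pad $\X$ with zeros so that $i$ and $k$ have even ranges $n'\le n+1$ and $m'\le m+1$. Note that $m'\le n'$. For sign vectors $\mat s$ and $\mat t$ of these lengths, define the even integers
\[
R_{ij}=\sum_kt_ky_{ijk},\qquad R'_{jk}=\sum_is_iy_{ijk},\qquad T_j=\sum_is_iR_{ij}.
\]
Let $u=\sqrt{2\ln(2r)}\ge1$. Call $j$ \emph{good} if
\begin{equation}
\sum_i|R_{ij}|\le un'\sqrt{m'}\quad\text{and}\quad\sum_k|R'_{jk}|\le um'\sqrt{n'}. \label{eq:good}
\end{equation}
For uniformly random $\mat s$ and $\mat t$, convexity gives
\[
\E\exp\Bigl(\frac{u}{n'\sqrt{m'}}\sum_i|R_{ij}|\Bigr)\le\frac1{n'}\sum_i\E\,e^{u|R_{ij}|/\sqrt{m'}}\le2e^{u^2/2}.
\]
By Markov's inequality, the first condition fails with probability at most $2e^{-u^2/2}=1/r$. The same holds for the second. Fix $\mat s,\mat t$ for which at most $2\max(n,r)/r$ indices $j$ are not good.

For each such $j$, change the slice so that $y_{ijk}=(-1)^{i+k}s_it_k$. Then $R_{ij}=R'_{jk}=0$. By Lemma~\ref{lem:cost}, undoing this change in $8\X$ costs at most $8m'$ per slice, and thus at most $32n$ in total. We may therefore assume that every $j$ is good.

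The tensor
\[
\mat{\mathcal W}=\sum_{i,k}(2\ve_i-s_i\mat s)\otimes\mat y_{i:k}\otimes(2\ve_k-t_k\mat t)
\]
costs at most $n'm'=nm+O(n)$, because all its factors are sign vectors. Expanding the products gives
\begin{equation}
8x_{ijk}=w_{ijk}+4+2t_kR_{ij}+2s_iR'_{jk}-s_it_kT_j. \label{eq:identity}
\end{equation}
The constant term costs at most 4. The last term costs at most $\max_j|T_j|\le un'\sqrt{m'}$.

Let $w$ be the largest power of two not exceeding $\sqrt{m'}$. Apply Lemma~\ref{lem:frame} with $(N,L_\infty,L_1)=(n',m',un'\sqrt{m'})$. By Eq.~\eqref{eq:good}, all columns of the matrix $(R_{ij}/2)$ are ternary combinations of the same list. This matrix is therefore a sum of $O(un'\sqrt{m'})$ products $\mat f\otimes\mat g$ of ternary vectors. By Lemma~\ref{lem:cost}, the term $2t_kR_{ij}$ costs $O(un'\sqrt{m'})$. The same bound holds for $2s_iR'_{jk}$, using $(N,L_\infty,L_1)=(m',n',um'\sqrt{n'})$ and the same $w$. Adding the costs in Eq.~\eqref{eq:identity} completes the proof.
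\end{proof}

\section{Proof of Theorem~\protect\ref{thm:lower}}\label{sec:lower}

We show that the subject and object vectors lie in sets $S$ and $T$ for which $|S||T|$ is not much larger than $2^D$, and that few such pairs of sets are needed. Throughout this appendix, $\delta,u\in(0,1)$, $q=8u^{-2}\delta^{-3}$, and $1/q+1/q'=1$. Norms are taken with respect to counting measure.

\begin{lemma}\label{lem:two}
For real $\phi$, let $\mat K_\phi=(e^{\mathrm i\phi ab})_{a,b\in\{\pm1\}}$. Then $\|\mat K_\phi\|_{q'\to q}^q\le4$. If $|\sin2\phi|\ge u$, then $\|\mat K_\phi\|_{q'\to q}^q\le2^{1+2\delta}$.
\end{lemma}
\begin{proof}
Scale $\mat f\in\mathbb C^2\setminus\{0\}$ so that its entries have moduli $x$ and $1-x$, and put $z=2\sqrt{x(1-x)}\le1$. R\'enyi entropy is nonincreasing in its order. Comparing the orders $q'$ and $1/2$ gives
\[
\|\mat f\|_{q'}^{-q}\le(\sqrt x+\sqrt{1-x})^2=1+z .
\]
The entries of $\mat K_\phi\mat f$ have squared moduli $1-z^2\sin^2(\psi\pm\phi)$, where $2\psi$ is the phase difference of the entries of $\mat f$. This proves the first bound.

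If $|\sin2\phi|\ge u$, then one of $|\sin(\psi\pm\phi)|$ is at least $u/2$. Hence
\[
\|\mat K_\phi\mat f\|_q^q\,\|\mat f\|_{q'}^{-q}\le(1+e^{-z^2/\delta^3})(1+z).
\]
This is at most $2(1+\delta)$ if $z\le\delta$, and at most $2(1+e^{-1/\delta})\le2(1+\delta)$ otherwise. Finally, $1+\delta\le2^{2\delta}$.
\end{proof}

\begin{lemma}\label{lem:anti}
Let $k\ge1$ be an integer, $w>0$, and $\mat g_1,\dots,\mat g_D\in\mathbb Z^r$. Suppose that every subspace of $\mathbb Q^r$ of dimension less than $k$ contains $\mat g_d$ for at most $w$ indices $d$. Let $\va,\vb$ be independent and uniform on $S,T\subseteq\{\pm1\}^D$, where $|S||T|\ge2^{(1+2\delta)D+3w}$. Then for every $\vx$,
\[
\Pr\Bigl[\sum_da_db_d\mat g_d=\vx\Bigr]\le(uD/w)^k+2^{-w/q}.
\]
\end{lemma}
\begin{proof}
Let $\vt$ be uniform on $(\mathbb R/2\pi\mathbb Z)^r$, and put
\[
\phi_d=\vt\cdot\mat g_d,\qquad F(\vt)=\E_{\va,\vb}\,e^{\mathrm i\sum_d\phi_da_db_d}.
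\]
By Fourier inversion, the probability is at most $\E|F(\vt)|$. Since $q'\le q$, the $q'\to q$ norm of a Kronecker product is at most the product of the norms. This is the usual consequence of Minkowski's inequality~\cite{beckner}. H\"older's inequality then gives
\[
|F(\vt)|^q\le\frac1{|S||T|}\prod_d\|\mat K_{\phi_d}\|_{q'\to q}^q .
\]
Call $d$ \emph{bad} if $|\sin2\phi_d|<u$. If at most $2w$ indices are bad, Lemma~\ref{lem:two} yields $|F(\vt)|\le2^{-w/q}$.

Otherwise, choosing indices one at a time gives at least $w^k$ ordered $k$-tuples of bad indices with linearly independent $\mat g_d$. For any fixed linearly independent tuple, the angles $\phi_d$ are independent and uniform, so all its indices are bad with probability at most $u^k$. By Markov's inequality, this case has probability at most $D^ku^k/w^k$.
\end{proof}

\begin{lemma}\label{lem:container}
Let $G$ be a bipartite graph whose sides are two copies of $\{\pm1\}^D$. Let $s>0$ and $L\ge2^D$. Suppose that every rectangle $S\times T$ of size at least $L$ has edge density at most $2^{-2s}$. Then there are at most $2^{(D+2)(D/s+1)}$ rectangles, each of size less than $L$, such that every nonempty complete rectangle $S_0\times T_0$ of $G$ lies in one of them.
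\end{lemma}
\begin{proof}
Start with $S=T=\{\pm1\}^D$, and repeat the following while $|S||T|\ge L$. Let $S'$ be the set of vertices of $S$ with more than $2^{-s}|T|$ neighbors in $T$, so that $|S'|\le2^{-s}|S|$. If $S_0\subseteq S'$, write down a star and replace $S$ by $S'$. Otherwise, write down a vertex of $S_0\setminus S'$ and replace $T$ by the neighborhood of that vertex in $T$.

Each step preserves $S_0\times T_0\subseteq S\times T$ and divides $|S||T|$ by at least $2^s$. There are thus at most $D/s+1$ steps. The written sequence determines the final rectangle. After padding with blanks, it has at most $(2^D+2)^{D/s+1}$ possible values.
\end{proof}

\begin{athm}[Theorem~\ref{thm:lower}]
For $n$ large in terms of $\delta$, at most $2^{(n+r)D+O(\delta M)}$ tensors with entries in $J=\{-1,0,1,2\}$ satisfy $D^*(\X)\le D$. The implied constant is absolute.
\end{athm}
\begin{proof}
There are only $4^M$ tensors, so assume $1\le D\le2nr$. Rescale the factors to sign matrices. They then represent $\lambda\X$, where $\lambda=\Delta^{-3}$. If $\X\ne0$, then $2\lambda\in[2D]$. Hence there are at most $2D^22^{rD}$ choices for the dimension, $\lambda$, and $\mat C$. Fix one. It suffices to show that it yields at most $2^{nD+O(\delta M)}$ tensors.

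We first discard the degenerate columns of $\mat C$. Put $w=\delta nr$ and $k=\lceil\delta^2r\rceil$, and start with $W=\{0\}\subseteq\mathbb Q^r$. Whenever a subspace $W'\supset W$ with $\dim(W'/W)<k$ contains more than $w$ columns lying outside $W$, replace $W$ by $W'$. This happens at most $2/\delta$ times, so finally $\dim W\le2\delta r$.

Let $\mat P$ be an $r\times r$ integer matrix with kernel $W$, and let $\Omega=\{d:\mat c_d\notin W\}$. The vectors $\mat g_d=\mat P\mat c_d$, $d\in\Omega$, satisfy the hypothesis of Lemma~\ref{lem:anti}. By Eq.~\eqref{eq:fiber},
\begin{equation}
\sum_{d\in\Omega}a_{id}b_{jd}\,\mat g_d=\lambda\mat P\vx_{ij:}\qquad\text{for all }i,j. \label{eq:projected}
\end{equation}
Join $\va,\vb\in\{\pm1\}^\Omega$ by an edge if $\sum_da_db_d\mat g_d\in\lambda\mat PJ^r$. The rows of $\mat A$ and $\mat B$, restricted to $\Omega$, form a complete rectangle of this graph.

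Choose $u=(\delta/2)\,2^{-(3+2/\delta)/\delta^2}$, so that $q$ depends only on $\delta$. For large $n$, both terms in the bound of Lemma~\ref{lem:anti} are at most $2^{-(3+2/\delta)r}$. Summing over the at most $4^r$ allowed values shows that every rectangle of size at least $L=2^{(1+2\delta)|\Omega|+3w}$ has density at most $2^{-2r/\delta}$. Lemma~\ref{lem:container} with $s=r/\delta$ provides at most
\[
2^{(2nr+2)(2\delta n+1)}=2^{O(\delta M)}
\]
rectangles. Within each of them, the restricted rows can be chosen in at most $L^n\le2^{nD+O(\delta M)}$ ways.

By Eq.~\eqref{eq:projected}, these rows determine every $\vx_{ij:}$ modulo $W$. A coset of $W$ projects injectively onto some $\dim W$ coordinates, so it contains at most $4^{2\delta r}$ points of $J^r$. This leaves at most $2^{4\delta M}$ choices for $\X$.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:fixed}}\label{sec:fixed}

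Counting bits would now lose a factor $\log|Q|$, so we count dimensions. Modulo a large prime $p$, we cover the representable tensors by few families. Each family is parametrized by $nD$ variables that enter linearly, together with a small number of auxiliary variables. Let $\K$ be the algebraic closure of $\F$. We use three known results.

\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers}~\cite[Section 2.5]{tv}. For a finite subset $S$ of an abelian group, let $\mathsf E(S)$ count the solutions of $s_1+s_2=s_3+s_4$ in $S$. If $\mathsf E(S)\ge|S|^3/L$, then some $S'\subseteq S$ has $|S'|\ge(2L)^{-O(1)}|S|$ and $|S'+S'|\le(2L)^{O(1)}|S'|$.
\item \emph{Polynomial Freiman--Ruzsa}~\cite[Theorem 1.1]{ggmt}. A nonempty subset $S$ of a finite $\F$-vector space with $|S+S|\le L|S|$ is covered by $(2L)^{O(p^3)}$ cosets of a subspace of size at most $|S|$.
\item \emph{B\'ezout with multiplicities}~\cite[Sections 12.3--12.4]{fulton}. Suppose that $r$ polynomials on $\K^r$ have finitely many common zeros. The sum, over these zeros, of the product of the $r$ orders of vanishing is at most the product of the degrees.
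\end{itemize}

\begin{definition}
A distribution on $\F^D$ is \emph{$\eta$-spread along} a subspace $U$ if it is supported on a coset of $U$ and gives mass at most $2^{-\eta\dim(U/H)}$ to every coset of every subspace $H\subseteq U$.
\end{definition}

The first lemma is a subspace version of the density-restoring partition of~\cite{gpw}. The second follows the flattening argument of Bourgain and Gamburd~\cite{bg}.

\begin{lemma}\label{lem:partition}
Let $\mu$ be a distribution on $\F^D$ whose nonzero values are at least $2^{-M}$. Its support can be partitioned into at most $2M2^{\eta D}$ pieces, on each of which the conditional distribution is $\eta$-spread along some subspace.
\end{lemma}
\begin{proof}
Choose an affine subspace $F$ maximizing $\mu(F)2^{-\eta\dim F}$. Then $\mu(F)\ge2^{-\eta D}$, and $\mu$ conditioned on $F$ is $\eta$-spread. Remove this piece, condition on the rest, and repeat. After $\lceil M2^{\eta D}\rceil$ steps the remaining mass is less than $2^{-M}$, and hence zero.
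\end{proof}

\begin{lemma}\label{lem:flat}
For every prime $p$ and all $\eta,\delta>0$, there is $\ell$ such that the following holds for large $D$. If $\mu$ is $\eta$-spread along $U\subseteq\F^D$, then its $\ell$-fold convolution satisfies $\|\mu^{*\ell}\|_2^2\le2^{\delta D}/|U|$.
\end{lemma}
\begin{proof}
Translate $\mu$ so that it is supported on $U$. Let $\zeta>0$ be small and put $\ell=2^{\lceil(\log p)/\zeta\rceil}$. Implied constants in this proof may depend on $p$ and $\eta$. The numbers $\|\mu^{*2^j}\|_2^2$ are nonincreasing and lie in $[p^{-D},1]$. Hence some $\nu=\mu^{*2^j}$ with $2^j<\ell$ satisfies $\|\nu*\nu\|_2^2\ge2^{-\zeta D}\|\nu\|_2^2$. As a mixture of translates of $\mu$ within $U$, the distribution $\nu$ is also $\eta$-spread along $U$.

The functional $f\mapsto\|f*f\|_2^{1/2}$ is a norm, being the $L^4$ norm of the Fourier transform. Its value at $\nu$ is at least $p^{-D/4}$, and the points where $\nu<p^{-3D}$ contribute at most $p^{-2D}$. The other points lie in $O(D)$ level sets $S=\{\alpha/2<\nu\le\alpha\}$. By the triangle inequality, for large $D$ one of these satisfies
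\[
\alpha^4\mathsf E(S)\ge2^{-2\zeta D}\|\nu\|_2^2\ge2^{-2\zeta D}\alpha^2|S|/4 .
\]
Since $\alpha|S|\le2$ and $\mathsf E(S)\le|S|^3$, it follows that
\[
\mathsf E(S)\ge2^{-O(\zeta D)}|S|^3,\qquad\alpha|S|\ge2^{-O(\zeta D)},\qquad\|\nu\|_2^2\le2^{O(\zeta D)}/|S| .
\]
The first two cited results give a subspace $H\subseteq U$ with $|H|\le|S|$, one of whose cosets contains a $2^{-O(\zeta D)}$ fraction of $S$. This coset has $\nu$-mass at least $2^{-O(\zeta D)}$, so spreadness forces $\dim(U/H)=O(\zeta D)$. Thus $\|\mu^{*\ell}\|_2^2\le\|\nu\|_2^2\le2^{O(\zeta D)}/|U|$. Choose $\zeta$ small enough in terms of $p,\eta,\delta$.
\end{proof}

From now on, subspaces and bilinear maps are extended to $\K$ without change of notation. We write $\Phi(U,V)$ for the span of the values of $\Phi$ on $U\times V$.

\begin{lemma}\label{lem:dual}
Fix an odd prime $p$ and $\eta,\delta,K>0$, and let $D/r$ be sufficiently large. Let $\Phi\colon\F^D\times\F^D\to\F^r$ be bilinear, and let $\va,\vb$ be independent and $\eta$-spread along $U,V$. If $\Pr[\Phi(\va,\vb)=\vx]\ge2^{-Kr}$ for some $\vx$, then there are $\K$-subspaces $U'\subseteq U$ and $V'\subseteq V$, each of codimension at most $\delta D$, with
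\[
\dim\Phi(U',V')\le\frac{(K+1)r}{\log(p/2)} .
\]
\end{lemma}
\begin{proof}
For $\vt\in\K^r$, let $f_{\vt}=\vt\cdot\Phi$, and let $\rk\vt$ be the rank of this form on $U\times V$. Put $\rho=\lfloor\delta D/2\rfloor$ and $\omega=e^{2\pi\mathrm i/p}$.

\emph{Many forms have low rank.} For $\vt\in\F^r$, let $\beta(\vt)=|\E\,\omega^{f_{\vt}(\va,\vb)}|$. By Fourier inversion, the average of $\beta$ is at least $2^{-Kr}$. Hence $\beta(\vt)\ge2^{-(K+1)r}$ on a set $\Theta\subseteq\F^r$ of size at least $2^{-(K+1)r}p^r$.

Take $\ell$ from Lemma~\ref{lem:flat} with $\delta/8$ in place of $\delta$. Let $\va',\vb'$ be independent copies of $\va,\vb$. Let $\tilde{\va}$ and $\tilde{\vb}$ be sums of $\ell$ independent copies of $\va-\va'$ and $\vb-\vb'$, respectively. Two applications of the Cauchy--Schwarz inequality give $\beta(\vt)^4\le\E\,\omega^{f_{\vt}(\va-\va',\vb-\vb')}$. The Fourier transforms of the laws of $\va-\va'$ and $\vb-\vb'$ are nonnegative. Jensen's inequality, applied to each argument in turn, therefore gives the first inequality in
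\[
\beta(\vt)^{4\ell^2}\le\E\,\omega^{f_{\vt}(\tilde{\va},\tilde{\vb})}\le2^{\delta D/8}p^{-(\rk\vt)/2}.
\]
For the second, the matrix $(\omega^{f_{\vt}(\mat u,\mat v)})$, indexed by the $\F$-points of $U$ and $V$, has spectral norm $p^{(\dim U+\dim V-\rk\vt)/2}$, and Lemma~\ref{lem:flat} bounds the $\ell_2$ norms of the laws of $\tilde{\va}$ and $\tilde{\vb}$. Thus, for $\vt\in\Theta$,
\[
\rk\vt\le\delta D/4+8\ell^2(K+1)r\le\rho .
\]

\emph{The low-rank variety is large.} Let $Y=\{\vt\in\K^r:\rk\vt<2\rho\}$ have dimension $r-k$. It is defined by minors of degree $2\rho$, each vanishing to order at least $\rho$ at every point of $\Theta$. Take $k$ generic linear combinations of these minors. They cut out a set of dimension $r-k$, because a generic combination does not vanish identically on any given irreducible set of dimension greater than $\dim Y$. In the same way, $r-k$ generic combinations of the polynomials $\theta_i^p-\theta_i$ reduce this set to a finite one, which still contains $\Theta$. B\'ezout's theorem gives $|\Theta|\rho^k\le(2\rho)^kp^{r-k}$. Hence $k\le(K+1)r/\log(p/2)$.

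\emph{A tangent space gives the subspaces.} On an irreducible component of $Y$ of dimension $r-k$, choose a point $\vt_0$ of maximal rank $\rho_0<2\rho$. The tangent space $\Lambda$ to this component at $\vt_0$ has dimension at least $r-k$. Let $U',V'$ be the left and right kernels of $f_{\vt_0}$ on $U\times V$. They have codimension $\rho_0\le\delta D$.

Choose bases in which $f_{\vt_0}$ has the matrix $\operatorname{diag}(\mat I_{\rho_0},\mat 0)$. The minors of order $\rho_0+1$ that contain the identity block vanish on the component. Their differentials at $\vt_0$ are exactly the entries of the lower right block. Thus $f_{\vt}$ vanishes on $U'\times V'$ for all $\vt\in\Lambda$, and $\dim\Phi(U',V')\le k$.
\end{proof}

The last lemma is a Hilbert function count of the kind used by Nie and Wang~\cite{nw}. Here $H_2$ is the binary entropy function.

\begin{lemma}\label{lem:hilbert}
Let $F\colon\K^N\times\K^{N'}\to\K^M$ be affine in each of its two arguments. Suppose that $N\le(1-\varepsilon)M$ and $N'\le\xi M$, where $\xi\le1/2$. Then the image of $F$ contains at most a $2^{H_2(\xi)M}e^{1-\varepsilon^2M/4}$ fraction of $\{0,1\}^M$.
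\end{lemma}
\begin{proof}
Let $S$ be the set of boolean points in the image, and put $t=\lfloor\varepsilon M/2\rfloor$. By averaging, some Hamming ball of radius $t$ contains at least $2^{-M}|S|\binom Mt$ points of $S$. Every function on this ball agrees with a polynomial of degree at most $t$. Indeed, after reflecting the center to the origin, the evaluation matrix of the multilinear monomials of degree at most $t$ is unitriangular.

Composing such a polynomial with $F$ gives a polynomial of degree at most $t$ in each argument. Comparing dimensions,
\[
2^{-M}|S|\binom Mt\le\binom{N+t}t\binom{N'+t}{N'} .
\]
Now use $\binom{N+t}t/\binom Mt\le(1-\varepsilon/2)^t$ and $\binom{N'+t}{N'}\le\binom M{N'}\le2^{H_2(\xi)M}$.
\end{proof}

\begin{athm}[Theorem~\ref{thm:fixed}]
For small $\tau=\tau(Q,\varepsilon)>0$, large $n$, and $m\le\tau\max(n,r)$, at most $2^{(1-\tau)M}$ boolean tensors have a CP decomposition over $Q$ of dimension at most $(1-\varepsilon)nm$.
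\end{athm}
\begin{proof}
We may add $0$ and $1$ to $Q$ and assume that $D=\lfloor(1-\varepsilon)nm\rfloor$.

Suppose first that $n\le\tau r$. There are at most $|Q|^{2\tau M}$ pairs $(\mat A,\mat B)$. Given one, each frontal slice lies in a fixed space of dimension at most $D$, which has at most $2^D$ boolean points. The total is at most $|Q|^{2\tau M}2^{(1-\varepsilon)M}$, which suffices for small $\tau$.

Now suppose that $r\le\tau n$, so that $nD\le(1-\varepsilon)M$. Let $\eta=\tau$ be small in terms of $\varepsilon$ and $|Q|$, and set
\[
h=\lceil1/\eta\rceil,\quad\delta=\eta/h^2,\quad K_0=(\log|Q|)/\eta,\quad K=8h^2K_0+1 .
\]
Then fix an odd prime $p$ that divides no denominator in $Q$ and satisfies $h^2(K+1)/\log(p/2)\le\eta$.

Fix one of the at most $|Q|^{\eta M}$ matrices $\mat C$. For each boolean tensor representable with $\mat C$, choose one pair $(\mat A,\mat B)$, and let $\X$ be uniform among these tensors. Reduce all parameters modulo $p$ and put $\Phi(\va,\vb)=\mat C(\va\circ\vb)$. By Eq.~\eqref{eq:fiber}, we always have $\Phi(\va_{i:},\vb_{j:})=\vx_{ij:}\in\{0,1\}^r$.

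\emph{Step 1: conditioning.} We use correlation rounding, as in~\cite{rt}. Start with an empty list $Z$ of rows of $\mat A$. While some $i$ satisfies the mutual information inequality $\sum_jI(\va_{i:};\vb_{j:}\mid Z)>K_0nr$, append $\va_{i:}$ to $Z$. Each step decreases $\sum_jH(\vb_{j:}\mid Z)$ by more than $K_0nr$, and this sum starts at no more than $M\log|Q|$. Hence the process stops with at most $\eta n$ rows in $Z$.

For each value of $Z$, apply Lemma~\ref{lem:partition} to the conditional law of each of the $2n$ rows. The \emph{record} of $\X$ consists of the value of $Z$ and the pieces that contain its rows. For large $n$, the number of records is at most
\[
|Q|^{\eta M}(2M2^{\eta D})^{2n}=2^{O(\eta M\log|Q|)} .
\]
A record specifies distributions $\mu_i$ and $\nu_j$ that are $\eta$-spread along subspaces $U_i$ and $V_j$. It also specifies cosets of these subspaces that contain $\va_{i:}$ and $\vb_{j:}$. Let $\gamma_{ij}$ be the probability of $\Phi\in\{0,1\}^r$ under $\mu_i\times\nu_j$.

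Given $Z$, the mutual information of two rows is the relative entropy of their joint law with respect to the product of the marginals. Condition both laws on a pair of pieces. The product law becomes $\mu_i\times\nu_j$, while the joint law is supported on an event of $(\mu_i\times\nu_j)$-probability $\gamma_{ij}$. The chain rule therefore gives $\E\log(1/\gamma_{ij})\le I(\va_{i:};\vb_{j:}\mid Z)$. By Markov's inequality, at least half of our tensors have a record with
\begin{equation}
\frac1{n^2}\sum_{i,j}\log\frac1{\gamma_{ij}}\le2K_0r. \label{eq:record}
\end{equation}

\emph{Step 2: common subspaces.} Fix a record satisfying Eq.~\eqref{eq:record}. For all but a $1/(4h^2)$ fraction of pairs $(i,j)$, we have $\gamma_{ij}\ge2^{-8h^2K_0r}$. For these pairs some value of $\Phi$ has probability at least $2^{-Kr}$. Lemma~\ref{lem:dual} applies to them, since $D/r\to\infty$ with $n$.

Choose $i_1,\dots,i_h,j_1,\dots,j_h\in[n]$ independently and uniformly. With probability at least $3/4$, the lemma applies to all $h^2$ pairs $(i_s,j_t)$. Put $\bar U=\sum_sU_{i_s}$ and $\bar V=\sum_tV_{j_t}$. The expected increase in dimension from adding one more random $U_i$ is nonincreasing in the number already added, and these increases sum to at most $D$. After $h$ summands it is thus at most $\eta D$, and likewise for the $V_j$. By Markov's inequality, with probability at least $1/2$,
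\[
\sum_i\dim\bigl((U_i+\bar U)/\bar U\bigr)+\sum_j\dim\bigl((V_j+\bar V)/\bar V\bigr)\le4\eta nD .
\]
Fix indices for which both events hold. Let $U'_{st}\subseteq U_{i_s}$ and $V'_{st}\subseteq V_{j_t}$ be the subspaces given by Lemma~\ref{lem:dual}, and define
\[
U=\sum_s\bigcap_tU'_{st},\qquad V=\sum_t\bigcap_sV'_{st},\qquad W=\sum_{s,t}\Phi(U'_{st},V'_{st}).
\]
Then $\Phi(U,V)\subseteq W$, and $\dim W\le\eta r$ by the choice of $p$. Moreover, $U$ and $V$ have codimension at most $h^2\delta D=\eta D$ in $\bar U$ and $\bar V$. Consequently,
\begin{equation}
\sum_i\dim\bigl((U_i+U)/U\bigr)+\sum_j\dim\bigl((V_j+V)/V\bigr)\le6\eta M. \label{eq:few}
\end{equation}

\emph{Step 3: parametrization.} Choose $\Gamma\subseteq[D]$ such that restriction to $\Gamma$ is an isomorphism $U\to\K^\Gamma$. Write $\va_{i:}=\mat u_i+\boldsymbol\alpha_i$, where $\mat u_i\in U$ and $\boldsymbol\alpha_i$ vanishes on $\Gamma$. Write $\vb_{j:}=\mat v_j+\boldsymbol\beta_j$, where $\mat v_j\in V$ and $\boldsymbol\beta_j$ lies in a fixed complement of $V$. Every tensor with our record satisfies
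\begin{equation}
\vx_{ij:}=\Phi(\mat u_i,\boldsymbol\beta_j)+\Phi(\boldsymbol\alpha_i,\vb_{j:})+\mat w_{ij},\qquad\mat w_{ij}=\Phi(\mat u_i,\mat v_j)\in W. \label{eq:param}
\end{equation}
The vector $\mat u_i$ is a linear function of the entries of $\va_{i:}$ in $\Gamma$. Because $\Phi$ factors through the entrywise product, $\Phi(\boldsymbol\alpha_i,\vb_{j:})$ involves only the entries of $\vb_{j:}$ outside $\Gamma$. These entries form our first group of variables. Their number is
\[
n|\Gamma|+n(D-|\Gamma|)=nD\le(1-\varepsilon)M .
\]

The record confines each $\boldsymbol\alpha_i$ and $\boldsymbol\beta_j$ to an affine space whose dimension is the corresponding term of Eq.~\eqref{eq:few}. Our second group of variables consists of coordinates on these spaces and of the $\mat w_{ij}$, which we now let range freely over $W$. It has at most $7\eta M$ variables. The first formula in Eq.~\eqref{eq:param} is affine in each group, so Lemma~\ref{lem:hilbert} applies with $\xi=7\eta$.

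Finally, sum over $\mat C$ and over the records satisfying Eq.~\eqref{eq:record}, and multiply by 2. The fraction of representable tensors is at most
\[
2^{O(\eta M\log|Q|)+H_2(7\eta)M}\,e^{1-\varepsilon^2M/4},
\]
with an absolute implied constant. This is at most $2^{-\tau M}$ when $\eta=\tau$ is small enough and $n$ is large.
\end{proof}

\end{document}
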